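# The Quantum Capacity Lost in Coherent Equalization of Gaussian Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to absolute constant factors, the worst case loss of quantum capacity when a coherent equalizer reduces the output of a bosonic Gaussian channel to a few modes. The channel has $n$ input modes, any finite number of output modes, an injective gain and nonsingular noise. The equalizer is Gaussian, has at most $nk$ output modes and need not be causal. For a classical Gaussian channel, $k=1$ loses nothing. For passive quantum channels with thermal noise, we show that the worst case loss of the best equalizer is of order $n\sqrt k\,\mathrm e^{-2\pi\sqrt k}$. A passive bank of $k$ whitened matched filters achieves this order, and squeezing, amplification and joint processing of many channel uses cannot improve it. For general Gaussian channels the same law holds with $k/2$ in place of $k$. The upper bounds hold for every input of finite energy, while the lower bounds concern the capacity without an energy constraint. We also show that the best unbiased mean-square equalizer of a passive channel loses at most one nat per input mode, whereas the best passive mean-square equalizer can lose the entire capacity.

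## 1. Introduction

The purpose of this paper is to find out how much quantum information has to be sacrificed in coherent equalization, and to construct equalizers which sacrifice no more than that.

Coherent equalization was developed by Ugrinovskii and James [1]. A quantum signal is distorted by a passive linear channel, and a second physically realizable system is designed to recover it without measurement. The design criterion in [1], and in the related papers [2–4], is the mean-square error. The reason for preferring a coherent receiver, however, is that it can retain quantum information. It was observed in [1] that the two objectives may conflict, and the trade-off between them was left as an open question.

In classical communications the information side of this question has a complete answer. Let $n$ symbols $u$ be observed as $y=Gu+v$, where $v$ is Gaussian noise with covariance $W$. However large the dimension of $y$, the $n$ outputs $G^\dagger W^{-1}y$ of the whitened matched filter form a sufficient statistic [5]. The linear mean-square estimate is an invertible function of them. For this reason a dispersed waveform in colored noise can be reduced to one sample per symbol before it is decoded.

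Quantum noise has a different covariance for each ordering of its operators, and each ordering calls for a different matched filter. We show that the information delivered by the channel is an average over all the orderings. As a result, no fixed number of outputs per input is sufficient for all channels. Nevertheless, $k$ well chosen orderings capture almost everything. Our main result, Theorem 1, states that for passive channels the capacity lost per input mode is at most a constant times

$$
\varrho(k)\triangleq\sqrt k\,\mathrm e^{-2\pi\sqrt k},
$$

and that no Gaussian equalizer can guarantee a smaller order. The constants do not depend on the numbers of modes, on the gain or on the noise temperatures. One filter per input loses less than $0.3$ qubit per mode, and two filters lose less than $0.04$ qubit. For general Gaussian channels the worst case order is $\varrho(k/2)$.

Our setting differs from that of [1] in two respects. First, the channel may have more output modes than input modes. This is already the case for the systems in [1] when the message occupies finitely many pulses. Second, the equalizer acts on a whole received frame, so causality is not imposed.

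Exact sufficiency of quantum statistics is studied in [6]. The quantum capacities of Gaussian channels with low noise were recently determined in [7–9], including multimode channels in [7]. In those results the decoder has the entire output at its disposal. Our upper bounds apply at every noise level, including levels at which neither the original nor the equalized capacity is known. We are not aware of an earlier bound, independent of dimension, on the number of output modes needed to preserve the capacity to a prescribed accuracy.

Several tools are borrowed. The entropy argument in Lemma 2 follows [10], and it appears for extensions of the one-mode thermal channel in the work of Zhuang [9]. Lemma 4 is a rational Krylov estimate of the kind used in [11]. The function $\varrho$ comes from inequalities of Newman [12] and Ganelius [13], as in the theory of optimal quadrature [14]. Rational approximation was used to limit the number of relevant modes in fermionic impurity models in [15].

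The paper proceeds as follows. Section 2 states the problem and the main result. Section 3 expresses the loss of information through a family of classical least squares problems. The equalizers are constructed in Section 4, and the lower bounds are proved in Section 5. Section 6 treats dynamic channels and the mean-square criterion, and Section 7 concludes.

**Notation.** The symbols $^\#$, $^T$, $^\dagger$ denote entrywise conjugation, transposition and their composition. For a vector $a$ of operators, $\breve a=\mathrm{col}(a,a^\#)$, and $\langle\cdot\rangle$ is the quantum expectation. We write

$$
\Delta(X_-,X_+)=\begin{bmatrix}X_-&X_+\\X_+^\#&X_-^\#\end{bmatrix},\quad
J=\begin{bmatrix}I&0\\0&-I\end{bmatrix},\quad
K=\begin{bmatrix}0&I\\I&0\end{bmatrix}.
$$

Logarithms are natural and $S$ is the von Neumann entropy. A thermal mode with $\nu$ photons on average has the entropy $g(\nu)=(\nu+1)\log(\nu+1)-\nu\log\nu$.

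## 2. The information preserving equalization problem

### 2.1 Gaussian channels

A Gaussian channel $\Phi$ with $n$ input modes $u$ and $n_y$ output modes $y$ is described by

$$
\breve y=\Gamma\breve u+\breve v,\qquad \Gamma=\Delta(G_-,G_+),
$$

where $v$ is a zero mean Gaussian noise independent of $u$. Preservation of the commutation relations requires $[\breve v,\breve v^\dagger]=J-\Gamma J\Gamma^\dagger$. Define

$$
W(t)=\langle\breve v\breve v^\dagger\rangle-(1-t)(J-\Gamma J\Gamma^\dagger),\qquad 0\le t\le1 .
$$

The matrices $W(1)$ and $W(0)$ are the correlation matrices of the noise in the two operator orderings. Thus

$$
W(t)\ge0,\qquad \frac{dW}{dt}=J-\Gamma J\Gamma^\dagger,\qquad W(1-t)=KW(t)^\#K. \tag{1}
$$

These are the physical realizability conditions. Every pair $(\Gamma,W)$ which satisfies them defines a channel, and this channel has a Gaussian isometric dilation with finitely many modes [16,17].

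**Assumption 1.** The matrix $\Gamma$ has full column rank, and $W(\tfrac12)>0$.

In other words, every input quadrature reaches the output and every output quadrature is noisy.

The channel is *passive* if $y=Gu+G_ww$, where $GG^\dagger+G_wG_w^\dagger=I$ and $w$ is thermal with $\langle ww^\dagger\rangle=I+\Sigma_w^T$. Such a channel is specified by the pair $(G,N)$, where $N=G_w\Sigma_w^TG_w^\dagger$. It has $\Gamma=\Delta(G,0)$ and

$$
W(t)=\mathrm{diag}\big(W_-(t),W_-(1-t)^\#\big),\qquad W_-(t)=N+t(I-GG^\dagger). \tag{2}
$$

When $0<G^\dagger G<I$, every $N\ge0$ can occur and Assumption 1 holds.

We also need the additive noise channel $\mathcal A_P$, for which $\Gamma=I$ and $W(t)\equiv P$. For one mode and $P=pI$ it is denoted $\mathcal A_p$.

### 2.2 Equalizers

A *Gaussian equalizer* $\mathcal E$ is any Gaussian channel $(\Xi,W_{\mathcal E})$ whose input is $y$. It may contain squeezers, amplifiers and Gaussian measurements with linear feedforward. Quantities which refer to the equalized channel $\hat\Phi=\mathcal E\circ\Phi$ carry a hat:

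$$
\hat\Gamma=\Xi\Gamma,\qquad \hat W(t)=\Xi W(t)\Xi^\dagger+W_{\mathcal E}(t). \tag{3}
$$

If $W(\frac12)>0$, then $\hat W(\frac12)>0$. Indeed, a null vector $h$ of $\hat W(\frac12)$ satisfies $\Xi^\dagger h=0$ and $W_{\mathcal E}(0)h=W_{\mathcal E}(1)h=0$, and then (1) gives $Jh=0$.

A *passive equalizer* has the form $\hat u=Hy+(I-HH^\dagger)^{1/2}z$, where $\|H\|\le1$ and $z$ is in the vacuum state. It converts the passive channel $(G,N)$ into $(HG,HNH^\dagger)$.

### 2.3 The problem statement and the main result

Let $B$ and $E$ be the output and the environment of a dilation of $\Phi$. The coherent information of an input state $\rho$ is $I_c(\rho,\Phi)=S(B)-S(E)$. The quantum capacity is [18]

$$
Q(\Phi)=\sup_{m\ge1}\ \sup_\rho\ \frac1m I_c(\rho,\Phi^{\otimes m}),
$$

where $\rho$ ranges over all states of finite mean energy. Neither $\rho$ nor the decoder which follows the equalizer has to be Gaussian.

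**Problem 1.** Given an integer $k\ge1$ and a channel with $n$ input modes, find an equalizer with at most $nk$ output modes which makes $Q(\Phi)-Q(\mathcal E\circ\Phi)$ small, and determine the least loss which can be guaranteed.

**Theorem 1.** There are absolute constants $c,C>0$ such that the following statements hold for every integer $k\ge1$.

(a) Every passive channel with $n$ inputs which satisfies Assumption 1 has a passive equalizer with at most $nk$ outputs such that
$$Q(\Phi)-Q(\mathcal E\circ\Phi)\le Cn\varrho(k).$$

(b) There is a passive channel $\Phi_0$ with one input, satisfying Assumption 1, with the following property. For every $n$ and every Gaussian equalizer of $\Phi=\Phi_0^{\otimes n}$ with at most $nk$ outputs,
$$Q(\Phi)-Q(\mathcal E\circ\Phi)\ge cn\varrho(k).$$

(c) Statements (a) and (b) remain true when "passive" is replaced by "Gaussian" and $\varrho(k)$ is replaced by $\varrho(k/2)$.

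The channel $\Phi_0$ depends on $k$ but not on $n$, so the lower bounds allow joint equalization of any number of its uses. Some restriction on the equalizer is necessary in (b), since a nonlinear unitary map can pack any number of modes into one.

## 3. The framework for solving Problem 1

### 3.1 A family of least squares problems

For $0<t<1$ let

$$
Z(t)=\Gamma^\dagger W(t)^{-1}\Gamma,\qquad M(t)=Z(t)^{-1}.
$$

The matrix $M(t)$ is the error covariance of the best unbiased estimate in a classical channel with gain $\Gamma$ and noise covariance $W(t)$. Since $W$ is affine and nonnegative,

$$
2\min(t,1-t)\,W(\tfrac12)\le W(t)\le2W(\tfrac12). \tag{4}
$$

The same inequalities therefore hold for $M$. By (1), $Z(1-t)=KZ(t)^\#K$. For every vector $\xi$,

$$
\xi^\dagger Z(t)\xi=\max_h\big(2\,\mathrm{Re}\,h^\dagger\Gamma\xi-h^\dagger W(t)h\big). \tag{5}
$$

Together with (3), this shows that $\hat Z(t)\le Z(t)$ for every Gaussian equalizer.

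Under Assumption 1, define

$$
\mathcal I(\Phi)=-n-\frac12\int_0^1\log\det M(t)\,dt=-n+\int_0^{1/2}\log\det Z(t)\,dt. \tag{6}
$$

For a passive channel this reads

$$
\mathcal I(\Phi)=-n+\int_0^1\log\det Z_-(t)\,dt,\qquad Z_-(t)=G^\dagger W_-(t)^{-1}G. \tag{7}
$$

Let $\tau_\sigma$ be the thermal input state with $\sigma$ photons per mode.

**Lemma 1.** Under Assumption 1, $\lim_{\sigma\to\infty}I_c(\tau_\sigma,\Phi)=\mathcal I(\Phi)$.

*Proof:* A zero mean Gaussian state of $q$ modes $a$ has the entropy

$$
q+\frac12\int_0^1\log\det\big(\langle\breve a\breve a^\dagger\rangle-(1-t)J\big)\,dt. \tag{8}
$$

Indeed, by Williamson's theorem the determinant equals $\prod_j(\nu_j+t)(\nu_j+1-t)$, where the $\nu_j$ are the occupations of the normal modes. It remains to use $g(\nu)=1+\int_0^1\log(\nu+t)\,dt$.

Purify $\tau_\sigma$ by two-mode squeezed vacua with a reference system $R$. Then $I_c=S(B)-S(RB)$. Let $\mu^2=\sigma(\sigma+1)$ and

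$$
\Lambda=\mathrm{diag}\big((\sigma+t)I,(\sigma+1-t)I\big),\qquad \Lambda'=K\Lambda K .
$$

The matrix in (8) for the system $RB$ is

$$
\begin{bmatrix}\Lambda&\mu K\Gamma^\dagger\\ \mu\Gamma K&\Gamma\Lambda\Gamma^\dagger+W\end{bmatrix},
$$

and its lower right block is the matrix for $B$. We have $\Gamma^\dagger(\Gamma\Lambda\Gamma^\dagger+W)^{-1}\Gamma=(\Lambda+M)^{-1}$ and $\Lambda'\Lambda=(\mu^2+t(1-t))I$. Hence the Schur complement of that block has the determinant

$$
\det\big(\Lambda'-\mu^2(\Lambda+M)^{-1}\big)=\frac{\det\big(M+t(1-t)\Lambda'^{-1}\big)}{\det(I+\Lambda^{-1}M)} .
$$

For $\sigma\ge1$ the numerator lies between $\det M$ and $\det(M+I/\sigma)$, and the denominator lies between $1$ and $\det(I+M/\sigma)$. The claim follows from (4) by dominated convergence. $\square$

For example, a one-mode attenuator with transmittance $\eta$ and vacuum noise has $\mathcal I=\log(\eta/(1-\eta))$. Also, $\mathcal I(\mathcal A_p)=-\log(\mathrm ep)$. These are the values found in [16].

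### 3.2 The loss of information for arbitrary inputs

In general $\mathcal I$ is not the capacity [7], and it may be negative. However, its decrease under equalization bounds the loss for every input.

**Lemma 2.** Suppose $\Phi$ and $\hat\Phi=\mathcal E\circ\Phi$ satisfy Assumption 1. Then for every $m$ and every state $\rho$ of finite energy,

$$
0\le I_c(\rho,\Phi^{\otimes m})-I_c(\rho,\hat\Phi^{\otimes m})\le m\big(\mathcal I(\Phi)-\mathcal I(\hat\Phi)\big). \tag{9}
$$

Consequently, $Q(\Phi)-Q(\hat\Phi)\le\mathcal I(\Phi)-\mathcal I(\hat\Phi)$.

*Proof:* Dilate $\Phi$ by a Gaussian isometry with outputs $BE$, and $\mathcal E$ by a Gaussian isometry from $B$ to $\hat BE'$. All entropies below are finite, because the energies are. The difference in (9) equals

$$
\mathcal L(\rho)=S(E'^m|\hat B^m)+S(E'^m|E^m).
$$

By strong subadditivity, $\mathcal L$ is nonnegative and concave, and it does not exceed the sum of its values on the $m$ marginals of $\rho$. It therefore suffices to take $m=1$.

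A displacement of the input acts on $\hat B$, $E'$, $E$ by local displacements, so it does not change $\mathcal L$. For every sufficiently large $\sigma$, some finite mixture $\bar\rho$ of displaced copies of $\rho$ has the same first and second moments as $\tau_\sigma$. Concavity gives $\mathcal L(\rho)\le\mathcal L(\bar\rho)$.

Among states with given first and second moments, the Gaussian state maximizes conditional entropy [19]. Hence $\mathcal L(\bar\rho)\le\mathcal L(\tau_\sigma)$. Now let $\sigma\to\infty$ and apply Lemma 1. $\square$

**Remark 1.** The same bound holds for the loss of the other standard information quantities. The quantum mutual information decreases by exactly $\mathcal L(\rho)$. For a finite ensemble $\{p_i,\rho_i\}$ with average $\rho$, the private information decreases by $\mathcal L(\rho)-\sum_ip_i\mathcal L(\rho_i)\le\mathcal L(\rho)$. The Holevo information decreases by $S(E'|\hat B)_\rho-\sum_ip_iS(E'|\hat B)_{\rho_i}$. This is at most $\mathcal L(\rho)$, since $\mathcal L(\rho_i)\ge0$ and $S(E'|E)$ is concave.

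### 3.3 An upper bound on the capacity

The lower bounds in Theorem 1 require an upper bound on $Q(\hat\Phi)$ which is uniform over equalizers. We use two known facts.

* For $0<p\le1$, it holds that $Q(\mathcal A_p)\le p-\log(\mathrm ep)$ [20].
* For $p\ge1$, the channel $\mathcal A_p$ is a heterodyne measurement followed by a state preparation. Placing it in parallel with another channel does not change the quantum capacity, since forward classical communication does not [21].

**Lemma 3.** Let $\Phi$ be a Gaussian channel with $n$ inputs and $W(\frac12)>0$, where $\Gamma$ may have any rank. Then for $0<p\le1$,

$$
Q(\Phi)\le np-n+\int_0^{1/2}\log\det\Big(Z(t)+\frac{\mathrm e}{pt}I\Big)dt. \tag{10}
$$

*Proof:* First suppose that $\Gamma$ has full column rank. Let $P=2M(\frac12)$. By Williamson's theorem,

$$
P=T\,\mathrm{diag}(p_1,\dots,p_n,p_1,\dots,p_n)\,T^\dagger,
$$

where $T$ is the matrix of a Gaussian unitary. Let $p_j'=p$ if $p_j\le p$, and $p_j'=\max(p_j,1)$ otherwise. Define $P'\ge P$ by replacing each $p_j$ with $p_j'$.

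Put $\Xi=M(\frac12)\Gamma^\dagger W(\frac12)^{-1}$ and $W_{\mathcal E}(t)=P'-\Xi W(t)\Xi^\dagger$. Then $\Xi\Gamma=I$, and (4) gives $\Xi W(t)\Xi^\dagger\le P$. Hence $(\Xi,W_{\mathcal E})$ satisfies (1), and this equalizer converts $\Phi$ into $\mathcal A_{P'}$.

Up to Gaussian unitaries at the input and output, $\mathcal A_{P'}$ equals $\bigotimes_j\mathcal A_{p_j'}$. Lemma 2 and the two facts above give

$$
\begin{aligned}
Q(\Phi)-\mathcal I(\Phi)&\le Q(\mathcal A_{P'})-\mathcal I(\mathcal A_{P'})\le np+\sum_{j:\,p_j>p}\log(\mathrm ep_j')\\
&\le np+\sum_{j}\log\Big(1+\frac{\mathrm ep_j}p\Big)\le np+\frac12\log\det\Big(I+\frac{\mathrm e}pP\Big).
\end{aligned}
$$

The last step is Weyl's inequality for the matrix $JP$. Its eigenvalues are $\pm p_j$, and its singular values are the eigenvalues of $P$. For $t\le\frac12$ we have $P\le M(t)/t$ by (4). Substituting this bound and (6) yields (10).

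If $\Gamma$ is rank deficient, give the receiver the environment of a dilation as well, after adding classical noise of variance $s>0$ to that environment. The resulting channel $\Phi_s$ satisfies Assumption 1, and $Q(\Phi)\le Q(\Phi_s)$. Its matrix $Z_s(t)$ decreases to $Z(t)$ as $s\to\infty$. Apply (10) to $\Phi_s$ and use monotone convergence. $\square$

## 4. Synthesis of equalizers via rational interpolation

Let $W_0,W_1\ge0$ be matrices with $W_0+W_1>0$, and write $W_x=W_0+x^2W_1$ for $x>0$. For distinct positive nodes $x_1,\dots,x_k$, define

$$
b(x)=\prod_{j=1}^k\frac{x_j-x}{x_j+x},\qquad
\delta(x_1,\dots,x_k)=\int_0^1 4x\log\frac{1+b(x)^2}{1-b(x)^2}\,dx. \tag{11}
$$

The next lemma shows that the matched filters at the nodes nearly reproduce the matched filter at every other point.

**Lemma 4.** Let $X$ be a matrix, and let $V$ be a matrix of full column rank whose range contains the ranges of $W_{x_j}^{-1}X$, $j=1,\dots,k$. Then for all $x>0$,

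$$
X^\dagger V(V^\dagger W_xV)^{-1}V^\dagger X\ \ge\ \Big(\frac{1-b(x)^2}{1+b(x)^2}\Big)^2X^\dagger W_x^{-1}X. \tag{12}
$$

*Proof:* By continuity, we may assume that $x$ is not a node. Fix a vector $\xi$ and let $h_*=W_x^{-1}X\xi$. The quadratic form of the left-hand side of (12) at $\xi$ is the maximum of $2\,\mathrm{Re}\,h^\dagger X\xi-h^\dagger W_xh$ over the range of $V$. It therefore equals

$$
h_*^\dagger W_xh_*-\min_{h\in\mathrm{range}\,V}(h_*-h)^\dagger W_x(h_*-h). \tag{13}
$$

Consider the function

$$
R(\lambda)=\frac{b(i\sqrt\lambda)+b(-i\sqrt\lambda)}{b(x)+b(-x)} .
$$

It is rational in $\lambda$ and bounded at infinity. Its only poles are simple poles at the points $-x_j^2$, and $R(-x^2)=1$. Expanding $(1-R(\lambda))/(\lambda+x^2)$ in partial fractions gives constants $c_j$ such that

$$
R(\lambda)=1-\sum_jc_j\frac{\lambda+x^2}{\lambda+x_j^2}.
$$

Since $|b|=1$ on the imaginary axis and $b(-x)=1/b(x)$, we have $|R(\lambda)|\le2|b(x)|/(1+b(x)^2)$ for $\lambda\in[0,\infty]$.

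Take $h=\sum_jc_jW_{x_j}^{-1}X\xi$. Choose coordinates in which $W_0=\mathrm{diag}(\alpha_i)$ and $W_1=\mathrm{diag}(\beta_i)$. In these coordinates, the $i$th component of $h_*-h$ is $R(\alpha_i/\beta_i)$ times that of $h_*$. The minimum in (13) is therefore at most $4b(x)^2(1+b(x)^2)^{-2}h_*^\dagger W_xh_*$, which proves (12). $\square$

To select the nodes we use the following result of Ganelius [13]; explicit nodes are given in [22]. There is an absolute constant $C_0$ such that, for each $l\ge1$, some positive $x_1,\dots,x_l$ satisfy

$$
\max_{0\le x\le1}\ x\prod_{j=1}^l\Big|\frac{x-x_j}{x+x_j}\Big|\le C_0\,\mathrm e^{-\pi\sqrt l}. \tag{14}
$$

**Lemma 5.** There is an absolute constant $C_1$ such that, for every $k\ge1$, some distinct positive nodes satisfy $\delta(x_1,\dots,x_k)\le C_1\varrho(k)$.

*Proof:* The integral (11) is always finite, so we may assume $k\ge2$. Take $k-1$ nodes from (14) and add the node $a=2C_0\mathrm e^{-\pi\sqrt{k-1}}$. After a small perturbation of the first $k-1$ nodes, all the nodes are distinct and $x|b(x)|\le a$ on $[0,1]$.

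For $2a\le x\le1$ we have $|b|\le\frac12$, so the logarithm in (11) is at most $3b^2\le3a^2/x^2$. This range, if it is not empty, contributes at most $12a^2\log(1/(2a))$.

For $x\le2a$ we use $|b(x)|\le|x-a|/(x+a)$. The contribution of this range is at most

$$
a^2\int_0^24s\log\frac{1+s^2}{2s}\,ds .
$$

The sum of the two contributions is $O(\sqrt k\,\mathrm e^{-2\pi\sqrt{k-1}})$, and $\sqrt{k-1}\ge\sqrt k-1$. $\square$

We can now give the equalizer.

**Theorem 2.** Let $(G,N)$ be a passive channel with $n$ inputs which satisfies Assumption 1. Let $x_1,\dots,x_k$ be distinct positive nodes, and let the columns of $V$ be an orthonormal basis of

$$
\mathcal S=\sum_{j=1}^k\mathrm{range}\,(N+x_j^2I)^{-1}G. \tag{15}
$$

Then the passive equalizer $H=V^\dagger$ has at most $nk$ outputs. For every $m$ and every input $\rho$ of finite energy,

$$
I_c(\rho,\Phi^{\otimes m})-I_c(\rho,\hat\Phi^{\otimes m})\le mn\,\delta(x_1,\dots,x_k).
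$$

In particular, $Q(\Phi)-Q(\hat\Phi)\le n\,\delta(x_1,\dots,x_k)$.

*Proof:* By (2), $(N+tI)W_-(t)^{-1}G=G(I+tZ_-(t))$. Thus $W_-(t)^{-1}G$ and $(N+tI)^{-1}G$ have the same range.

The equalized channel has the gain $V^\dagger G$, and $\hat W_-(t)=V^\dagger W_-(t)V$. Apply Lemma 4 with $W_0=N$, $W_1=I-GG^\dagger$ and $X=G$. It gives

$$
\hat Z_-(x^2)\ge\Big(\frac{1-b(x)^2}{1+b(x)^2}\Big)^2Z_-(x^2).
$$

In particular, $\hat\Phi$ satisfies Assumption 1. Substituting $t=x^2$ in (7), we obtain $\mathcal I(\Phi)-\mathcal I(\hat\Phi)\le n\delta$. The claim follows from Lemma 2. $\square$

Theorem 2 and Lemma 5 prove Theorem 1(a). Since $HH^\dagger=I$, the equalizer is a lossless interferometer with some outputs discarded. It does not depend on the input state, and its nodes do not depend on the channel.

**Remark 2.** For one node, with $t_1=x_1^2$, direct integration gives $\delta=2g(t_1)-1-\log(4t_1)$. At $t_1=0.4$ this is less than $0.206$ nat, and so less than $0.3$ qubit. For two nodes,

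$$
\delta=2\big(g(\alpha)+g(\beta)-g(x_1x_2)\big)-1-\log\big(4(x_1+x_2)^2\big),
$$

where $(t+\alpha)(t+\beta)=(t+x_1x_2)^2+t(x_1+x_2)^2$. At $x_1^2=0.08$ and $x_2^2=0.6$ this is less than $0.026$ nat, and so less than $0.04$ qubit.

*Proof of the upper bound in Theorem 1(c):* If $n_y\le nk$, use the identity equalizer. Otherwise put $t=x^2/(1+x^2)$, so that

$$
(1+x^2)W(t)=W(0)+x^2W(1),\qquad \tfrac12x\,dx\le dt\le2x\,dx\quad(0<x\le1). \tag{16}
$$

For $k\ge2$, take $\lfloor k/2\rfloor$ nodes from Lemma 5. For $k=1$, take the single node $x_1=1$. Let $t_j$ be the corresponding values of $t$. Let $\mathcal S$ be the sum of the ranges of all the matrices $W(t_j)^{-1}\Gamma$ and $W(1-t_j)^{-1}\Gamma$.

This space has dimension at most $2nk$, and by (1) it is invariant under $h\mapsto Kh^\#$. Hence the operators $h^\dagger\breve y$, $h\in\mathcal S$, are the complex span of a real space of output quadratures. Enlarge this real space, and $\mathcal S$ with it, to dimension exactly $2nk$.

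Let $Z_{\mathcal S}(t)$ be defined by (5) with $h$ restricted to $\mathcal S$. Lemma 4 and (16) give

$$
\int_0^{1/2}\big(\log\det Z(t)-\log\det Z_{\mathcal S}(t)\big)dt\le2n\delta\le C_2\,n\varrho(k/2), \tag{17}
$$

with an absolute constant $C_2$. The bounds (4) also hold for $Z_{\mathcal S}^{-1}$. By dominated convergence, the integral in (17) is therefore continuous under small perturbations of $\mathcal S$.

Among real spaces of $2nk$ quadratures, those on which the commutator form is nondegenerate are dense. We can thus choose such a space for which (17) holds with $2C_2$ in place of $C_2$. A Gaussian unitary maps this space onto the first $nk$ modes. Discarding the other modes gives an equalizer with $\hat Z=Z_{\mathcal S}$. Now apply (6) and Lemma 2. $\square$

## 5. Lower bounds for all Gaussian equalizers

The argument compares two properties of $Z(t)$. For the channels constructed below, it is close to a function with square root singularities. After equalization it is a rational function of limited degree.

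### 5.1 Two test channels

Fix $0<\epsilon\le1$ and an even integer $\ell$. Let $\theta_j=(2j-1)\pi/(4\ell)$ and

$$
\tilde y_j=(\epsilon\ell)^{-1/2}u+v_j,\qquad j=1,\dots,\ell.
$$

Here $u$ is a single mode. The $v_j$ are independent phase invariant Gaussian noises with $\langle v_j^*v_j\rangle=\sin^2\theta_j$. We consider two cases.

*The passive case.* Let $\langle v_jv_j^*\rangle=1$. Then $v_j$ is $\cos\theta_j$ times a thermal mode with $\tan^2\theta_j$ photons. The matrix $[\tilde y,\tilde y^\dagger]$ is positive definite, and $y=[\tilde y,\tilde y^\dagger]^{-1/2}\tilde y$ is the output of a passive channel $\Phi_0$.

*The general case.* Let $\langle v_jv_j^*\rangle=\cos^2\theta_j$. Then $[v_j,v_j^*]=\cos2\theta_j\ne0$, and $v_j$ is a multiple of the annihilation or creation operator of a thermal mode. Since $\sum_j\sec2\theta_j=0$, the determinant of $[\tilde y,\tilde y^\dagger]$ equals $\prod_j\cos2\theta_j\ne0$. An invertible linear change of variables makes this matrix diagonal with entries $\pm1$. Replacing the variables of negative sign by their adjoints gives the output modes of a Gaussian channel $\Phi_0$.

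Both channels satisfy Assumption 1. An invertible change of the output variables does not alter $Z(t)$. Therefore $Z(t)=\mathrm{diag}(z(t),z(1-t))$, where

$$
\epsilon z(t)=f(\sqrt t)\qquad\text{or}\qquad \epsilon z(t)=\frac1{1-t}\,f\Big(\sqrt{\tfrac t{1-t}}\Big)
$$

in the passive and general cases, respectively, and

$$
f(x)=\frac1\ell\sum_{j=1}^\ell\frac1{\sin^2\theta_j+x^2\cos^2\theta_j}=\frac1x\cdot\frac{1-q^{2\ell}}{1+q^{2\ell}},\qquad q=\frac{1-x}{1+x}.
$$

To verify the last identity, write the summand as the Poisson kernel $x^{-1}\sum_{i\in\mathbb Z}q^{|i|}\cos(2i\theta_j)$. The average of $\cos(2i\theta_j)$ over $j$ is $(-1)^r$ when $i=2\ell r$, and is zero otherwise.

Thus $2x/(1+x^2)\le xf(x)\le1$, and $xf(x)\to1$ as $\ell\to\infty$. For $\Phi=\Phi_0^{\otimes n}$, define in the two respective cases

$$
D(t)=\epsilon\,\mathrm{diag}\big(\sqrt t\,I_n,\sqrt{1-t}\,I_n\big)\qquad\text{or}\qquad D(t)=\epsilon\sqrt{t(1-t)}\,I_{2n}.
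$$

We have shown that

$$
Z(t)\le D(t)^{-1},\qquad \mathcal I(\Phi)=-n-\int_0^{1/2}\log\det D(t)\,dt-n\eta_\ell. \tag{18}
$$

Here $\eta_\ell$ does not depend on $n$ or $\epsilon$, and $\eta_\ell\to0$ by dominated convergence.

**Lemma 6.** Given $\eta>0$, one can choose $\epsilon$ and $\ell$ so that, for every $n$ and every Gaussian equalizer of $\Phi=\Phi_0^{\otimes n}$,

$$
Q(\Phi)-Q(\hat\Phi)\ge\int_0^{1/2}\mathrm{tr}\big(I-D(t)\hat Z(t)\big)\,dt-n\eta. \tag{19}
$$

*Proof:* Since $\hat Z\le Z\le D^{-1}$, the eigenvalues $\zeta_i(t)$ of $D^{1/2}\hat ZD^{1/2}$ lie in $[0,1]$. By Lemma 1, $Q(\Phi)\ge\mathcal I(\Phi)$. Apply Lemma 3 to $\hat\Phi$ with $p=\sqrt\epsilon$, and use (18) and $D\le\epsilon I$. With $s=\mathrm e\sqrt\epsilon/t$, this gives

$$
Q(\Phi)-Q(\hat\Phi)\ge-\int_0^{1/2}\sum_{i=1}^{2n}\log(\zeta_i+s)\,dt-n\sqrt\epsilon-n\eta_\ell .
$$

For $\zeta\in[0,1]$,

$$
-\log(\zeta+s)\ge\frac{1-\zeta}{1+s}-\log(1+s)\ge1-\zeta-2\log(1+s).
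$$

Hence (19) holds as soon as

$$
\sqrt\epsilon+\eta_\ell+4\int_0^{1/2}\log(1+\mathrm e\sqrt\epsilon/t)\,dt\le\eta .
$$

This is true for small $\epsilon$ and large $\ell$. $\square$

### 5.2 The degree argument

We use Newman's inequality [12]. For a nonzero polynomial $\chi$ of degree at most $d$ and any interval $\mathcal J\subset(0,\infty)$,

$$
\int_{\mathcal J}\log\Big|\frac{\chi(-x)}{\chi(x)}\Big|\frac{dx}x\ge-\frac{\pi^2d}2. \tag{20}
$$

To see this, note that each nonzero root $\zeta$ contributes a factor $|x+\zeta|/|x-\zeta|\ge|x-|\zeta||/(x+|\zeta|)$. The logarithm of the right-hand side is nonpositive, and its integral over $(0,\infty)$ with respect to $dx/x$ is $-\pi^2/2$.

**Lemma 7.** Let $A(x)$ be a continuous Hermitian $q\times q$ matrix with $0\le A(x)\le I$ on $(0,x_0)$. Suppose that, for some $\kappa>0$,

$$
\int_0^{x_0}\log\frac{\det(I-A(x))}{\det(I+A(x))}\,\frac{dx}x\ge-\pi^2q\kappa .
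$$

Then $\int_0^{x_0}\mathrm{tr}(I-A(x))\,2x\,dx\ge2\pi qx_0^2\varrho(\kappa)$.

*Proof:* Denote the ratio of determinants by $\phi(x)$, so that $0\le\phi\le1$. The inequality of arithmetic and geometric means gives $\mathrm{tr}(I-A)\ge q\phi^{1/q}$. Let $L=\pi\sqrt\kappa$, and apply Jensen's inequality with the probability measure $dx/(Lx)$ on $[x_0\mathrm e^{-L},x_0]$:

$$
2q\int_{x_0\mathrm e^{-L}}^{x_0}x^2\phi^{1/q}\frac{dx}x\ge2qLx_0^2\exp\Big(-L-\frac{\pi^2\kappa}L\Big)=2\pi qx_0^2\varrho(\kappa).\qquad\square
$$

*Proof of Theorem 1(b):* Use the passive test channel, and consider any Gaussian equalizer with $n_e\le nk$ outputs. Since $\hat W(\frac12)>0$, a constant congruence brings $\hat W(t)$ to the form $\mathrm{diag}(1+(t-\frac12)d_j)$, where $|d_j|\le2$. By (1), the spectrum of $d\hat W/dt$ is symmetric about zero. Hence at most $n_e$ of the $2n_e$ numbers $d_j$ are positive.

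Separate the terms with $d_j>0$ from the others. The upper left $n\times n$ block of $\hat Z$ then takes the form

$$
\hat Z_{11}(t)=\sum_{j=1}^{n'}\frac{a_ja_j^\dagger}{t+\lambda_j}+\sum_j\frac{c_jc_j^\dagger}{1-\beta_jt},
$$

with vectors $a_j,c_j$, and with $n'\le nk$, $\lambda_j\ge0$ and $0\le\beta_j\le1$.

The second sum may contain many terms, but on $(0,\frac12]$ it is close to a polynomial of low degree. Let $r=\lceil100\sqrt k\rceil$. Define $\tilde Z(t)$ by replacing each $(1-\beta_jt)^{-1}$ with $\sum_{i=0}^{r-1}(\beta_jt)^i$. Then

$$
(1-2^{-r})\hat Z_{11}(t)\le\tilde Z(t)\le\hat Z_{11}(t)\le(\epsilon\sqrt t)^{-1}I,\qquad0<t\le\tfrac12. \tag{21}
$$

Put $A(x)=\epsilon x\tilde Z(x^2)$. This is an odd function, and $0\le A(x)\le I$ for $0<x\le2^{-1/2}$. Each term of $\tilde Z$ with a finite pole has rank at most one. Therefore

$$
\chi(x)=\det(I+A(x))\prod_{j=1}^{n'}(x^2+\lambda_j)
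$$

is a polynomial of degree at most $2n(k+r)$, and $\det(I-A)/\det(I+A)=\chi(-x)/\chi(x)$.

By (20), Lemma 7 applies with $q=n$, $\kappa=k+r$ and $x_0^2=\frac12$. The matrix $I-D^{1/2}\hat ZD^{1/2}$ is nonnegative, so its trace is at least that of its upper left block. Using (21), we obtain

$$
\int_0^{1/2}\mathrm{tr}(I-D\hat Z)\,dt\ge\pi n\varrho(k+r)-n2^{-r-1}. \tag{22}
$$

Our choice of $r$ gives

$$
2\pi\sqrt{k+r}\le2\pi(\sqrt k+\sqrt r)\le0.22\,\pi r<r\log2 .
$$

Hence $2^{-r}\le\varrho(k+r)$. It also gives $\sqrt{k+r}\le\sqrt k+101/2$. Therefore the right-hand side of (22) is at least $2\mathrm e^{-101\pi}n\varrho(k)$. It remains to apply Lemma 6 with $\eta=\mathrm e^{-101\pi}\varrho(k)$. $\square$

**Remark 3.** The very small constant comes from the truncation, which is not needed for passive equalizers. For these, the integral in (19) equals $\int_0^1\mathrm{tr}(I-A(x))\,2x\,dx$ with $A(x)=\epsilon x\hat Z_-(x^2)$. One can take $\chi(x)=\det(\hat W_-(x^2)+\epsilon x\hat G\hat G^\dagger)$, which has degree at most $2nk$. Hence, for passive equalizers, Theorem 1(b) holds with any $c<2\pi$.

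*Proof of the lower bound in Theorem 1(c):* Use the general test channel and the substitution (16). Then

$$
A(x)\triangleq D(t)\hat Z(t)=\epsilon x\,\hat\Gamma^\dagger\big(\hat W(0)+x^2\hat W(1)\big)^{-1}\hat\Gamma
$$

satisfies $0\le A\le I$. Moreover, $\det(I-A)/\det(I+A)=\chi(-x)/\chi(x)$, where

$$
\chi(x)=\det\big(\hat W(0)+x^2\hat W(1)+\epsilon x\hat\Gamma\hat\Gamma^\dagger\big)
$$

has degree at most $4nk$.

Since $\hat Z(1-t)=K\hat Z(t)^\#K$, the ratio of determinants is invariant under $x\mapsto1/x$. The integral in (20) over $(0,1)$ is thus half of the integral over $(0,\infty)$, so it is at least $-\pi^2nk$.

Apply Lemma 7 with $q=2n$, $\kappa=k/2$ and $x_0=1$. By (16), the integral in (19) is at least $\pi n\varrho(k/2)$. Lemma 6 with $\eta=\varrho(k/2)$ gives the claim. This completes the proof of Theorem 1. $\square$

## 6. Applications

### 6.1 Pulses in a dynamic channel

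Consider a stable passive system $y=G_{11}(s)u+G_{12}(s)w$ as in [1], for instance a network of cavities and beamsplitters with thermal noise inputs. Let a frame consist of $n$ orthonormal input pulses with spectra $f_1,\dots,f_n$, and let the other modes of $u$ be in the vacuum state. Define

$$
(G\xi)(\omega)=G_{11}(i\omega)\sum_{l=1}^n\xi_lf_l(\omega),\qquad N(\omega)=G_{12}(i\omega)\Sigma_w^TG_{12}(i\omega)^\dagger .
$$

Here $G$ maps $\mathbb C^n$ into the $L_2$ space of output waveforms, and $N$ acts on that space by multiplication.

Let $\mathcal T$ be a finite dimensional space of output waveforms, with an orthonormal basis $V$. Retaining the modes in $\mathcal T$ gives the passive channel $\Phi_{\mathcal T}=(V^\dagger G,V^\dagger NV)$. Its capacity refers to independent repetitions of the frame.

**Corollary 1.** Suppose $0<G^\dagger G<I$. Let $\mathcal S$ be spanned by the $nk$ waveforms

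$$
\big(N(\omega)+x_j^2I\big)^{-1}G_{11}(i\omega)f_l(\omega),
$$

with the nodes of Lemma 5. Then $\sup_{\mathcal T}Q(\Phi_{\mathcal T})\le Q(\Phi_{\mathcal S})+C_1n\varrho(k)$.

*Proof:* Enlarging $\mathcal T$ cannot decrease $Q$, so we may assume $\mathcal T\supset\mathcal S$. Then $VV^\dagger$ fixes $(N+x_j^2I)^{-1}G$. It follows that $V^\dagger G$ is injective and that

$$
(V^\dagger NV+x_j^2I)^{-1}V^\dagger G=V^\dagger(N+x_j^2I)^{-1}G .
$$

Thus the space (15) for $\Phi_{\mathcal T}$ corresponds to $\mathcal S$, and Theorem 2 applies. $\square$

When the pulses are time shifts of one pulse, $\mathcal S$ is spanned by the time shifts of $k$ waveforms. The receiver then retains the modes selected by $k$ whitened matched filters at the symbol instants. The bound on the loss per symbol does not depend on the frame length or on the order of the system.

### 6.2 Mean-square accuracy versus information

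Let $(G,N)$ be a passive channel. Following [1], we measure the accuracy of an $n$-mode estimate $\hat u$ by $P_e=\langle ee^\dagger\rangle$, where $e=\hat u-u$ and the input is thermal with $\langle uu^\dagger\rangle=I+\Sigma$. An equalizer is called *unbiased* if $\Xi\Gamma=I$.

**Proposition 1.** Under Assumption 1, every unbiased Gaussian equalizer satisfies $P_e\ge P_*\triangleq Z_-(1)^{-1}$. Equality is attained by

$$
\hat u=Hy+(HH^\dagger-I)^{1/2}z^\#,\qquad H=P_*G^\dagger W_-(1)^{-1},
$$

with $z$ in the vacuum state. This equalizer satisfies $Q(\Phi)-Q(\hat\Phi)\le n$, and no smaller constant is valid for all such channels.

*Proof:* For an unbiased equalizer, $\hat M(t)=\hat W(t)=\langle\breve e\breve e^\dagger\rangle$ is constant. Taking the upper left block of $\hat M(t)\ge M(t)$ and letting $t\to1$ gives $P_e\ge P_*$.

The stated $H$ satisfies $HG=I$, so $HH^\dagger\ge HGG^\dagger H^\dagger=I$. The equalizer is therefore realizable, and its error is $HW_-(1)H^\dagger=P_*$. Since $W_-(t)\ge tW_-(1)$, we have $Z_-(t)\le Z_-(1)/t$. Lemma 2 bounds the loss by $-n\int_0^1\log t\,dt=n$.

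Finally, take $n$ attenuators with transmittance $\eta$ and vacuum noise, and let $p=(1-\eta)/\eta\le1$. Then $Q(\Phi)\ge-n\log p$ and $\hat\Phi=\mathcal A_p^{\otimes n}$. By the bound of [20], the loss is at least $n(1-p)$, which tends to $n$ as $\eta\to1$. $\square$

For one attenuator, the gap of one nat between the corresponding achievable rates is familiar [23]. Proposition 1 shows that no passive channel has a larger loss per mode.

The passive equalizers of [1] behave differently. They minimize

$$
P_e(H)=(HG-I)\Sigma(HG-I)^\dagger+HNH^\dagger-HG-G^\dagger H^\dagger+2I, \tag{23}
$$

in the sense of its largest eigenvalue, subject to $\|H\|\le1$.

We will use the fact that a passive channel with $N\ge GG^\dagger$ is entanglement breaking, and so has $Q=0$. Such a channel can be realized by a heterodyne measurement with outcome $\alpha$, preparation of the coherent state with amplitude $G\alpha$, and addition of classical noise with covariance $N-GG^\dagger$.

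**Proposition 2.**

(a) For every $q>0$ there exist a passive channel with one input and two outputs, and an input intensity $\Sigma$, such that $Q(\Phi)\ge q$ while $Q(\hat\Phi)=0$ for every mean-square optimal passive equalizer.

(b) Let a passive channel satisfy Assumption 1, and let $H$ be any passive equalizer with $n$ outputs. For each $k\ge1$ there is a passive equalizer with at most $n(k+2)$ outputs whose first $n$ outputs have the error $P_e(H)$, and which loses at most $C_1n\varrho(k)$ of capacity.

*Proof:* (a) Let $G=(g_1,g_2)^T$ with $g_1,g_2>0$, $\|G\|<1$ and $\log(g_2^2/(1-g_2^2))\ge q$. Let $N=\mathrm{diag}(2/g_1^2,0)$. The second output alone is an attenuator with vacuum noise, so $Q(\Phi)\ge q$.

As $\Sigma\to\infty$, the function $P_e(H)/\Sigma$ converges uniformly on the unit ball to $|HG-1|^2$. The only minimizer of this limit is $G^\dagger/\|G\|$, at which $HNH^\dagger>2$. Thus, for large $\Sigma$, every minimizer of (23) satisfies $HNH^\dagger>1\ge|HG|^2$. The equalized channel is then entanglement breaking.

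(b) Let $V$ be an orthonormal basis of $\mathcal S+\mathrm{range}\,H^\dagger$, where $\mathcal S$ is the space (15) with the nodes of Lemma 5. Put $X=HV$ and $U=\mathrm{col}(X,(I-X^\dagger X)^{1/2})$. The passive equalizer $UV^\dagger$ has at most $n(k+2)$ outputs, and its first $n$ rows equal $H$. Since $U^\dagger U=I$, the modes in $\mathcal S$ can be recovered from its outputs. Now apply Theorem 2. $\square$

Finally, Theorem 2 of [1] gives a matrix inequality under which the constraint $\|H\|\le1$ is inactive. It was proposed there as a description of the regime in which passive equalization is of real benefit. At a fixed frequency it reads

$$
\theta\begin{bmatrix}\Psi&-G(I+\Sigma)\\-(I+\Sigma)G^\dagger&\Sigma+(2-\gamma^2)I\end{bmatrix}\ge J,\qquad \Psi=G\Sigma G^\dagger+N. \tag{24}
$$

Here $\theta>0$, and $\gamma^2$ is at least the unconstrained infimum of the largest eigenvalue of (23). In this regime there is no quantum information left to preserve.

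**Proposition 3.** If (24) holds for such $\theta$ and $\gamma$, then the channel $(G,N)$ is entanglement breaking.

*Proof:* By (24), $\Psi>0$. The matrix $H_0=(I+\Sigma)G^\dagger\Psi^{-1}$ minimizes (23) in the matrix order, so $P_e(H_0)\le\gamma^2I$. Multiplying (24) by $[H_0\ \ I]$ on the left and by its adjoint on the right gives $H_0H_0^\dagger\le I$. Hence

$$
\Psi^2\ge G(I+\Sigma)^2G^\dagger\ge\big(G(I+\Sigma)G^\dagger\big)^2,
$$

where the second step uses $G^\dagger G\le I$. The square root is operator monotone, so $\Psi\ge G(I+\Sigma)G^\dagger$. That is, $N\ge GG^\dagger$. $\square$

## 7. Conclusions

The paper has established a quantum counterpart of the sufficiency of the whitened matched filter, for Gaussian channels with injective gain and nonsingular noise. Exact sufficiency fails for every fixed number $k$ of output modes per input mode. The worst case loss of quantum capacity per input mode is of order $\varrho(k)$ for passive channels and $\varrho(k/2)$ for general Gaussian channels. For passive channels, a passive interferometer achieves the best order available to any Gaussian equalizer.

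These results give an answer, for equalizers which act on whole frames, to the question in [1] about mean-square and information accuracy. A passive design which considers only the mean-square error may destroy all the quantum information. However, any such design can be supplemented with a few output ports which restore all but an amount of order $\varrho(k)$ per mode, without changing its error.

The exact constants in Theorem 1, matching lower bounds at a fixed input energy, and the additional loss caused by a limit on the decision delay are not determined here.
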